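\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\opt}{N^{\mathrm{opt}}}

\begin{document}

\title{Order-Optimal Backlog Regret for Data-Intensive Services over Edge Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-intensive services process {\em live} data together with {\em static} objects cached in the network. The known guarantee for their online control is throughput optimality, in the sense that the actual queues grow sublinearly. In this paper, we design a policy with guarantees on the backlog itself. We measure its {\em regret} at slot $t$ against the smallest backlog that any policy could reach at that slot if it knew all arrivals in advance. We assume fixed capacities and bounded i.i.d.\ arrivals, and we let requests wait at their source. The policy uses no arrival statistics. At load $1-\varepsilon$, its time-average expected backlog is $O(1/\varepsilon)$. Near a boundary point of the stability region that lies inside a facet, its expected regret is $O(\log(1/\varepsilon))$ at every slot, and $O(\log t)$ at or slightly beyond capacity. Both orders in $\varepsilon$ are best possible in the worst case. On a four-node network, every causal policy, even one that knows the arrival distribution, has time-average regret $\Omega(\log(1/\varepsilon))$ near a facet and $\Omega(1/\varepsilon)$ near a vertex. In contrast, the backlog of the existing DI-DCNC policy can diverge strictly inside the stability region.
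\end{abstract}

\section{Introduction}

Applications such as augmented reality combine a user's live stream with objects stored in edge caches. To serve a request, the network must choose processing nodes and caches, bring both inputs to each processing node, and forward the result. The value of the result depends on how soon it arrives. By Little's law, the average delay is proportional to the average number of undelivered requests, which we call the {\em backlog}.

One line of work addresses throughput. Cai, Llorca, Tulino and Molisch \cite{cai,cailong} formulated the data-intensive control problem and proposed DI-DCNC, which follows \cite{umw,ucnc} in routing by virtual queues and scheduling by distance from the origin. Their main theorem \cite[Theorem 2]{cai} states that the actual queues are rate stable, i.e., $o(t)$ at slot $t$, within the stability region. Li et al.\ \cite{li} recently obtained rate stability for general service graphs over wireless links. Rate stability does not bound the mean delay.

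A second line addresses holding costs in heavy traffic with a single bottleneck. Max-weight and maximum pressure policies minimize the workload in the diffusion limit \cite{stolyar,dailin}. For linear costs such as the backlog, asymptotically optimal policies are given in \cite{bell,ata} and, for single-hop systems, in \cite{xie}. They are built around the nominal rates or the limiting facet. The closest result is due to Meyn \cite{meyn}. In a Markovian scheduling model, he obtains a logarithmic gap in steady-state cost, using a policy derived from the value function of the bottleneck workload. These models allow random service times, which we do not consider, but they do not pair the inputs of individual requests.

This paper asks how close an online policy with no statistical knowledge can come to the best backlog in hindsight. We take this benchmark from dynamic matching \cite{kerimov}, and allow the competing policy to be chosen anew for each slot. To the best of our knowledge, no such bound was known for computing networks. Under fixed capacities and bounded i.i.d.\ arrivals, our contributions are as follows:
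\begin{itemize}
\item We design an adaptive-frame policy, AF-DCNC, that is rate stable on the closed stability region and has time-average expected backlog $O(1/\varepsilon)$ at load $1-\varepsilon$.
\item We prove that near any boundary point inside a facet, the same policy has expected regret $O(\log(1/\varepsilon))$ at every slot. It is told neither the facet nor the load.
\item We give a network on which no causal policy improves on the order $\log(1/\varepsilon)$ at a facet, or on the order $1/\varepsilon$ at a vertex. We also give one on which the backlog of DI-DCNC diverges at load $7/8$.
\end{itemize}

Several ingredients are borrowed. Frames and safety stocks come from discrete-review control \cite{maglaras}, and placeholders from \cite{neely}. Running the tasks of a job in series is also used in \cite{collab}. Flattening the weights of long queues is the idea behind log-type rules \cite{sadiq}. Smoothing more when the optimizer proves unstable is inspired by AdaHedge \cite{adahedge}. The main new element is the rule that sets the frame length, together with its analysis.

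\section{System Model}

\subsection{Cache-Enabled Network Model}

We use the model of \cite{cai,cailong}. The network is a directed graph $(\mathcal V,\mathcal E)$, and time is slotted. A {\em resource} $e$ is a link or a node with a processor. It can perform $C_e>0$ units of work per slot. A task may span several slots, and its output is available in the slot after it finishes. The database placement is fixed.

\subsection{Data-Intensive Service Model}

A service is a chain of $M\ge1$ functions; \cite{cai} treats $M=1$. Function $m$ has a positive scaling factor $\xi_m$, workload $r_m$ and merging ratio $\zeta_m$, and its database is cached at the nodes in $\mathcal V_m$. Put $\Xi_1=1$ and $\Xi_{m+1}=\xi_m\Xi_m$. For one request, function $m$ needs live data of size $\Xi_m$ and static data of size $\zeta_m\Xi_m$ at a common node. There it uses $r_m\Xi_m$ units of work. Both inputs are specific to the request, so no work can be done for a request before it arrives.

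\subsection{Client Model}

Each client $c=1,\dots,K$ has a source, a destination and a service. The vector $a(t)\in\mathbb Z_+^K$ counts the requests that arrive in slot $t\ge0$. These vectors are bounded and i.i.d.\ over time, with mean $\lambda$. For an interval $I$ of slots, $a(I)$ is their sum over $I$. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Queuing System}

The system starts empty. The backlog $N(t)$ counts the requests that arrived before slot $t$ and were not delivered before slot $t$, wherever they are waiting. A request consists of boundedly many packets, so a constant multiple of $N(t)$ bounds all the actual queues.

\section{Policy Space and Network Stability Region}

\subsection{Policy Space}

A policy chooses caches, paths, processing nodes and schedules, and executes each function of a request once. Unlike \cite{cai}, we do not require a route to be fixed on arrival. A policy is {\em causal} if it does not use future arrivals.

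Let $\opt(t)$ be the minimum of $N(t)$ over {\em all} policies, causal or not, for the realized arrivals. The {\em regret} of a policy at slot $t$ is $N(t)-\opt(t)\ge0$.

A {\em route} $\sigma$ specifies a processing node and a cache for each function, and a simple path for each transfer. It puts load $\rho_e^{(c,\sigma)}$ on resource $e$. We assume that every client has a route. By flow decomposition, the work spent on any delivered request dominates a convex combination of route loads.

\subsection{Network Stability Region}

The stability region of \cite[Theorem 1]{cai}, taken with its boundary, is the polytope
\[
\Lambda=\Big\{\Big(\sum_\sigma x_{c,\sigma}\Big)_c:\ x\ge0,\ \sum_{c,\sigma}\rho^{(c,\sigma)}_e x_{c,\sigma}\le C_e\ \forall e\Big\}.
\]
It is compact and down-closed in $\mathbb R_+^K$. Define
\begin{gather*}
h(w)=\max_{\mu\in\Lambda}w\cdot\mu,\qquad
\mathcal S=\{w\in[0,1]^K:\|w\|_\infty=1\},\\
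\gamma=\min_{w\in\mathcal S}\,\big(h(w)-w\cdot\lambda\big).
\end{gather*}
Then $\lambda\in\Lambda$ if and only if the {\em slack} $\gamma$ is nonnegative. At load $1-\varepsilon$, meaning $\lambda\in(1-\varepsilon)\Lambda$, we have $\gamma\ge\varepsilon\min_{\mathcal S}h$.

A point $\lambda^\circ\in\Lambda$ is {\em regular} if exactly one $w^\star\in\mathcal S$ satisfies $w^\star\cdot\lambda^\circ=h(w^\star)$. Every positive point in the relative interior of a facet is regular. This is the usual complete resource pooling condition.

Throughout, $\kappa$ is an upper bound on $K$, $h(\mathbf 1)$ and $\|a(t)\|_1$. It is used only in the analysis. For an interval $I$, put
\[
Z_w(I)=w\cdot a(I)-|I|\,h(w).
\]

\begin{theorem}\label{thm:converse}
For every $w\in\mathcal S$, every arrival path and every $t$,
\[
\opt(t)\ge L_w(t)\triangleq\max_{0\le u\le t}Z_w[u,t).
\]
\end{theorem}
\begin{IEEEproof}
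The requests that both arrive and are delivered in $[u,t)$ use only the capacity of those slots. Their count vector $y$ therefore lies in $(t-u)\Lambda$. Hence $N(t)\ge w\cdot(a[u,t)-y)\ge Z_w[u,t)$.
\end{IEEEproof}

\subsection{Transformation to a Request Graph}

Our policy performs the tasks of a request one at a time. The live data first moves to a processing node, and waits there while the static data is fetched. A request is then a single token, and its inputs are paired automatically.

The {\em request graph} of a client has two kinds of vertices. At $(m,i)$, the stage-$m$ live data is at node $i$. At $(m,p,i)$, the live data is at $p$ and its static data is at $i$. The arcs are:
\begin{itemize}
\item $(m,i)\to(m,j)$, with work $\Xi_m$ on link $(i,j)$;
\item $(m,p)\to(m,p,j)$, with work $\zeta_m\Xi_m$ on a link $(v,j)$ with $v\in\mathcal V_m$;
\item $(m,p,i)\to(m,p,j)$, with work $\zeta_m\Xi_m$ on link $(i,j)$;
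\item $(m,p,p)\to(m+1,p)$, and also $(m,p)\to(m+1,p)$ if $p\in\mathcal V_m$, with work $r_m\Xi_m$ on processor $p$.
\end{itemize}
For source $s$ and destination $d$, the start is $(1,s)$ and the end is $(M+1,d)$. We delete arcs that enter the start or leave the end, and then everything that lies on no start--end walk. The other vertices are called internal. There are $O(M|\mathcal V||\mathcal E|)$ arcs per client.

Let arc $\alpha$ need work $\rho_\alpha>0$ on resource $e(\alpha)$. A flow $f\ge0$ on the union of these graphs is {\em feasible} if it is conserved at internal vertices and $\sum_{e(\alpha)=e}\rho_\alpha f_\alpha\le C_e$ for all $e$. Its {\em value} is the vector of outflows from the starts. Every route gives a start--end path with the same load, and every such path contains a route with no larger load. So the values of feasible flows form exactly $\Lambda$.

We need the constants
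\begin{gather*}
D=1+\max_e\Big\lceil\sum_{e(\alpha)=e}\frac{\rho_\alpha}{C_e}\Big\rceil,\qquad
B_\alpha=\Big\lceil1+\frac{DC_{e(\alpha)}}{\rho_\alpha}\Big\rceil,\\
B=\sum\nolimits_\alpha B_\alpha,\qquad F=DB^2 .
\end{gather*}
They do not depend on the arrivals. They are polynomial in the number of arcs and in the ratios between capacities and task sizes.

\section{Proposed Algorithm}

We first describe a virtual system that decides how many requests to serve. We then show how the actual network carries out these decisions without losing capacity.

\subsection{Virtual System}

The virtual system has one real-valued queue $X_c$ per client. We measure its size by the Huber function
\[
H_b(x)=\max_{w\in[0,1]^K}\Big\{w\cdot x-\frac b2\|w\|^2\Big\}.
\]
This function is nonnegative, convex and differentiable, and it depends only on $x^+$. The maximizer is $\nabla H_b(x)=\min\{1,x^+/b\}$, taken coordinatewise, which we call the {\em price} vector. For $x\ge0$,
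\begin{equation}\label{eq:huber}
\|x\|_1-Kb/2\le H_b(x)\le\|x\|_1 .
\end{equation}
The same parameter $b$ will be the frame length. A large $b$ steadies the prices but adds $O(b)$ to the backlog.

\subsection{Virtual Network Decisions}

Time is divided into {\em cycles}. When a cycle starts, all undelivered requests are at their sources. Let $X$ count them, and set $b=F$, $w=\nabla H_F(X)$ and $j=0$. Then repeat the following {\em step}.
\begin{enumerate}
\item Observe the arrivals $A$ in the next $b$ slots, called a {\em frame}.
\item Choose a {\em plan} $\mu\in b\Lambda$ with $\mu\le X+A$ that minimizes $H_b(X+A-\mu)$. Put $X'=X+A-\mu$ and $w'=\nabla H_b(X')$. The plan is executed in the $b$ slots after the frame.
\item If $\|w'\|_\infty<1$, the step is {\em final}. Wait $b$ slots for the plan to be executed and $F$ slots for the network to be flushed. Then start a new cycle.
\item Otherwise, set $j\leftarrow1$ if $w'\ne w$, and $j\leftarrow j+1$ if $w'=w$. If $j\in\{1,2,4,8,\dots\}$, set $b\leftarrow b+1$. Set $(X,w)\leftarrow(X',w')$ and begin the next step at once.
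\end{enumerate}
Thus the frame grows by one slot whenever the prices change, and logarithmically while they stay fixed. Each step solves one convex quadratic program in the arc flows. We assume that it is solved exactly.

Number the steps $k=0,1,\dots$ across all cycles. Step $k$ starts at slot $t_k$ with state $(X_k,w_k,b_k)$ and observes $A_k$. It lasts $b_k$ slots, or at most $3b_k$ if it is final. Let $\bar b_k$ be the parameter with which $w_k$ was computed, so that $w_k=\nabla H_{\bar b_k}(X_k)$ and $\bar b_k\in\{b_k,b_k-1\}$. Put $V_k=H_{\bar b_k}(X_k)$.

\begin{lemma}\label{lem:drift}
If step $k$ is not final, then $w_{k+1}\in\mathcal S$, and $w_{k+1}$ maximizes
\[
\Psi_k(w)=w\cdot(X_k+A_k)-b_kh(w)-\tfrac{b_k}2\|w\|^2
\]
over $[0,1]^K$. Moreover,
\begin{equation}\label{eq:drift}
\begin{split}
V_{k+1}\le V_k&+w_{k+1}\cdot A_k-b_kh(w_{k+1})\\
&-\tfrac{b_k}{4}\|w_{k+1}-w_k\|^2 .
\end{split}
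\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim is the test in item 3. Replacing any $\mu\in b_k\Lambda$ by $\min\{\mu,X_k+A_k\}$ keeps it in $b_k\Lambda$ and leaves the objective unchanged. So the plan $\mu_k$ is a minimizer over all of $b_k\Lambda$, and first-order optimality gives $w_{k+1}\cdot\mu_k=b_kh(w_{k+1})$. Hence $V_{k+1}=\Psi_k(w_{k+1})$. For any $w$ in the cube, $\Psi_k(w)\le w\cdot X_{k+1}-\frac{b_k}2\|w\|^2\le V_{k+1}$.

By strong concavity of the problem that defines $V_k$,
\[
w\cdot X_k-\tfrac{\bar b_k}2\|w\|^2\le V_k-\tfrac{\bar b_k}2\|w-w_k\|^2 .
\]
Take $w=w_{k+1}$ and use $b_k/2\le\bar b_k\le b_k$ to obtain \eqref{eq:drift}.
\end{IEEEproof}

\subsection{Actual Network Decisions}

Every vertex of the request graphs has a pool of tokens. The pool at a start vertex is the client's FIFO source queue. When a cycle begins, we put $B_\alpha$ {\em placeholders} at the head of each arc $\alpha$ whose head is internal. A placeholder carries no data, but it occupies resources as a request would.

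To execute a plan $\mu$ of a frame of length $b$, use a feasible flow of value $\mu/b$ in each of its $b$ slots. In all other slots, use the zero flow. Plans do not overlap, because $b$ is nondecreasing within a cycle. Let $\Phi_\alpha(t)$ be the total flow on $\alpha$ in the current cycle before slot $t$.

\underline{\bf Packet Scheduling:} In slot $t$, move $\lfloor\Phi_\alpha(t+1)\rfloor-\lfloor\Phi_\alpha(t)\rfloor$ tokens from the tail of each arc $\alpha$ to a FIFO queue at resource $e(\alpha)$. A token whose work is done joins the pool at the head of $\alpha$, or leaves if that is an end vertex.

\underline{\bf Flush:} Discard the placeholders. Deliver the requests that have left their source queues, one after another.

\begin{lemma}\label{lem:exec}
The pools never run short, and a flush takes at most $F$ slots. Furthermore,
\begin{align}
N(t)&\le V_k+6\kappa b_k&&\text{for }t_k\le t\le t_{k+1},\label{eq:N}\\
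V_{k+1}&\le4\kappa b_k&&\text{if step $k$ is final}.\label{eq:reset}
\end{align}
\end{lemma}
\begin{IEEEproof}
In any $n$ consecutive slots, resource $e$ receives at most $nC_e+\sum_{e(\alpha)=e}\rho_\alpha$ work. Its unfinished work at the end of a slot is thus at most $\sum_{e(\alpha)=e}\rho_\alpha$. So a token moved in slot $t$ reaches the head of its arc by the start of slot $t+D$.

Suppose that no pool has run short before slot $t$. Since $f_\alpha\le C_{e(\alpha)}/\rho_\alpha$, the number of tokens that have crossed $\alpha$ by the start of slot $t$ is at least
\[
\lfloor\Phi_\alpha(t+1-D)\rfloor\ge\Phi_\alpha(t+1)-B_\alpha .
\]
Counting its placeholders, an internal vertex has therefore received at least the sum of $\Phi_\alpha(t+1)$ over its incoming arcs. By flow conservation, this covers all withdrawals through slot $t$. Source queues do not run short because $\mu\le X+A$. The first claim follows by induction.

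Let $P(t)$ be the total value of the flows used in this cycle before slot $t$. At most $P(t)$ tokens have left the source queues. At least $P(t)-\sum B_\alpha$ tokens have reached an end vertex, where the sum is over arcs into end vertices. Adding the placeholders, we see that at most $B$ tokens are beyond the source queues. Each needs at most $B$ more arcs, of at most $D$ slots each, so a flush takes at most $F$ slots. For a cycle that starts at slot $u$, the same count gives
\begin{equation}\label{eq:count}
N(t)\le N(u)+\|a[u,t)\|_1-P(t)+B,
\end{equation}
and flushing preserves this bound.

At $t_k$, every earlier plan of the cycle has been executed, except possibly $\mu_{k-1}$, and that plan has total size at most $\kappa b_k$. So $N(t)\le\|X_k\|_1+\kappa b_k+3\kappa b_k+B$ during step $k$. With \eqref{eq:huber} and $B\le F\le b_k$, this gives \eqref{eq:N}. In a final step, $\|X'\|_1\le Kb_k$ and all plans are executed. So \eqref{eq:count} gives $V_{k+1}\le N(t_{k+1})\le Kb_k+\kappa(b_k+F)+B\le4\kappa b_k$.
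\end{IEEEproof}

These rules define {\bf AF-DCNC}. The pools stay stocked when the plan changes, so the rounding loss $B$ is paid once per cycle. A loss in every frame would rule out logarithmic regret.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:main}
For fixed capacities and bounded i.i.d.\ arrivals, AF-DCNC has the following properties.

(a) If $\lambda\in\Lambda$, then $N(t)=O(\sqrt t\log t)$ almost surely. In particular, the actual queues are rate stable.

(b) If $\gamma>0$, then almost surely every request is delivered. For an absolute constant $\beta_0$ and every $T\ge1$,
\[
\frac1T\sum_{t<T}\E N(t)\le\beta_0\Big(\frac{\kappa^4}{\gamma}+\kappa F\Big).
\]

(c) Let $\lambda^\circ$ be regular. There are $\delta,\beta>0$, depending only on the network, the clients, $\kappa$ and $\lambda^\circ$, such that if $\|\lambda-\lambda^\circ\|\le\delta$, then for every $t$,
\[
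\E\big[N(t)-\opt(t)\big]\le
\begin{cases}
\beta\log(2+t)&\text{for any }\gamma,\\
\beta\log(2+1/\gamma)&\text{if }\gamma>0.
\end{cases}
\]
Both bounds also hold with $L_{w^\star}(t)$ in place of $\opt(t)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ab} for (a) and (b), and Appendix~\ref{app:c} for (c).
\end{IEEEproof}

Part (c) identifies the optimal mean backlog, including its leading constant.

\begin{corollary}
In the setting of (c), let $\gamma>0$ and $\varsigma^2=\operatorname{Var}(w^\star\cdot a(0))$. Under AF-DCNC,
\[
\sup_t\E N(t)\le\frac{\varsigma^2}{2\gamma}+O\big(\log(2+1/\gamma)\big).
\]
Under any policy, $\liminf_t\E N(t)\ge\varsigma^2/(2\gamma)-\kappa/2$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:sharp} below, the minimum that defines $\gamma$ is attained at $w^\star$. So $L_{w^\star}$ is a Lindley process whose increments have mean $-\gamma$ and variance $\varsigma^2$. It increases in distribution to a stationary limit $L$. The stationary unused service $U\in[0,\kappa]$ has mean $\gamma$. Squaring the recursion, as in \cite{kingman}, gives $2\gamma\E L=\varsigma^2+\gamma^2-\E U^2$. Hence $|\E L-\varsigma^2/(2\gamma)|\le\kappa/2$. Now apply Theorems~\ref{thm:converse} and~\ref{thm:main}(c).
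\end{IEEEproof}

\section{Extensions to General Service Model}

The proof of Theorem~\ref{thm:main} uses the chain structure only to build the request graph. Consider a service given by any directed acyclic graph, on a network with fixed capacities. Its routes are the valid mappings of \cite{li}, which assign a node to each function and a path to each dependency. The load of a completed request dominates a convex combination of the loads of valid mappings \cite[Lemma 1]{li}, so Theorem~\ref{thm:converse} holds.

As the request graph, take one path for each valid mapping, listing its tasks in a topological order. The values of feasible flows again form $\Lambda$, so Theorem~\ref{thm:main} holds unchanged. In this generality, $F$ and the quadratic program can be exponentially large. We do not cover the fading links of \cite{li}.

\section{Lower Bounds and Comparison}

\subsection{Optimality of the Regret Bounds}

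We use the two-server system of \cite{bell}, where logarithmic safety stocks are a familiar device. There are four nodes $s,p,q,d$, and links $(s,p)$, $(s,q)$, $(p,d)$, $(q,d)$ of capacity $3$. Only $p$ and $q$ have processors, with $C_p=1$ and $C_q=2$. Two clients go from $s$ to $d$, each with one function and unit data sizes. Client 1 has workload $1$, and its database is at $p$ and $q$. Client 2 has workload $2$, and its database is at $q$ only. Then
\[
\Lambda=\{\lambda\ge0:\ \lambda_1+2\lambda_2\le3,\ \lambda_2\le1\}.
\]
Let the clients have independent arrivals with mean $(1-\varepsilon)\lambda^\circ$, in one of two cases:
\begin{itemize}
\item {\em Facet:} $\lambda^\circ=(2,\frac12)$, $a_1\in\{0,4\}$ and $a_2\in\{0,1\}$.
\item {\em Vertex:} $\lambda^\circ=(1,1)$ and $a_1,a_2\in\{0,2\}$.
\end{itemize}

\begin{theorem}\label{thm:lower}
On this network, as $\varepsilon\to0$, every causal policy satisfies
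\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\big[N(t)-\opt(t)\big]=\Omega(\log(1/\varepsilon))
\]
in the facet case. In the vertex case, the same quantity is $\Omega(1/\varepsilon)$. The implied constants are absolute, and the policy may depend on the arrival distribution.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

So the order in Theorem~\ref{thm:main}(c) cannot be improved in general, and regularity cannot be dropped. In the vertex case, Theorem~\ref{thm:main}(b) matches the lower bound.

\subsection{Backlog of DI-DCNC}

DI-DCNC keeps a virtual queue $\tilde Q_e(t+1)=[\tilde Q_e(t)-C_e+\tilde a_e(t)]^+$, where $\tilde a_e(t)$ is the load routed onto $e$ in slot $t$. It picks a route of least weight $\sum_e\rho_e^{(c,\sigma)}\tilde Q_e/C_e^2$, and it serves first the packets that have crossed the fewest edges. Its guarantee cannot be strengthened to that of Theorem~\ref{thm:main}(b).

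\begin{proposition}
There is a single-function instance at load $7/8$ in which, under DI-DCNC with any tie-breaking, $N(t)\to\infty$ almost surely.
\end{proposition}
\begin{IEEEproof}
Take links $(s,x)$, $(x,y)$, $(y,p)$, $(y,q)$, $(p,d)$, $(q,d)$, $(y,z)$, with $C_{xy}=8$, $C_{yp}=2$ and $C_{yq}=5$. All other capacities are $100$, and all function parameters are $1$. Client 1 sends exactly $6$ requests per slot from $s$ to $d$. Client 2 sends, from $x$ to $z$, a burst of $8$ requests with probability $1/8$ and none otherwise. Each database is cached only at its client's destination, so processing occurs there.

Client 1 compares $\tilde Q_{yp}/4$ with $\tilde Q_{yq}/25$. From $(0,0)$, the pair $(\tilde Q_{yp},\tilde Q_{yq})$ moves to $(4,0)$, either directly or through $(0,1)$. It then repeats $(4,0),(2,1),(0,2)$. So $(y,p)$ is chosen every third slot, and it is assigned between $2t-2$ and $2t+4$ packets in the first $t$ slots. Let $J(t)$ be its unused capacity in those slots. Then between $J(t)-2$ and $J(t)+4$ assigned packets have not yet crossed it.

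Client 2 has priority on $(x,y)$. So $n$ consecutive bursts block client 1 there for $n$ slots. If $J(t)\le i$ for all $t$, then $(y,p)$ carries at most $i+4$ packets in those slots, which forces $2n-i-4\le i$. Almost surely, such streaks occur for every $n$. Hence the nondecreasing process $J$ is unbounded, and $N(t)\ge J(t)-2\to\infty$.
\end{IEEEproof}

\section{Conclusions}

For fixed capacities and bounded i.i.d.\ arrivals, we strengthened throughput optimality for data-intensive services to a guarantee against the best backlog in hindsight. One policy, using no statistics, has logarithmic regret near regular boundary points and time-average backlog $O(1/\varepsilon)$ throughout the interior of the stability region. Both orders are optimal in the worst case. The additive constants are large and we have not optimized them. DI-DCNC needs less computation and may have smaller delay at light load.

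\appendices

\section{Proof of Theorem~\ref{thm:main}(a) and (b)}\label{app:ab}

For an interval $I$ of $n$ slots, $\|a(I)-n\lambda\|$ has mean at most $\kappa\sqrt n$. Changing one slot changes it by at most $2\kappa$. The bounded differences inequality \cite{mcdiarmid} gives, for $y\ge0$,
\begin{equation}\label{eq:conc}
\Prob\{\|a(I)-n\lambda\|>\kappa\sqrt n+y\}\le e^{-y^2/(2\kappa^2n)}.
\end{equation}
Each $t_k$ is a stopping time at which $b_k$ is known, so \eqref{eq:conc} also holds for frame $k$ given the past. We write $\E_k$ for the corresponding conditional expectation.

Put $\eta_k=A_k-b_k\lambda$ and $W_k=\|\eta_k\|^2/b_k$. We have
\[
(w_{k+1}-w_k)\cdot\eta_k-\tfrac{b_k}4\|w_{k+1}-w_k\|^2\le W_k .
\]
The left side is zero unless the prices change, and a price change increases $b$. So for a step that is not final, \eqref{eq:drift} gives
\begin{equation}\label{eq:second}
V_{k+1}\le V_k+w_k\cdot\eta_k-\gamma b_k+W_k\mathbf 1_{\{b_{k+1}>b_k\}}.
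\end{equation}

\subsection{Rate Stability}

Let $\gamma\ge0$. The frame length reaches $F+i$ only after frames of lengths $F,\dots,F+i-1$. So $b_k\le F+\sqrt{2T}$ whenever $t_k\le T$.

Let $w(u)=w_k$ for slots $u$ in frame $k$, and $w(u)=0$ outside frames. Then $\sum_{u<t}w(u)\cdot(a(u)-\lambda)$ is a martingale with bounded increments. By Azuma's inequality, \eqref{eq:conc} and the Borel--Cantelli lemma, the following hold almost surely. This martingale is $O(\sqrt{T\log T})$ on $[0,T]$. Also $\|a(I)-|I|\lambda\|^2/|I|=O(\log T)$, uniformly over intervals $I\subseteq[0,T)$.

Let $T$ lie in step $k$, and sum \eqref{eq:second} over the earlier steps of its cycle. The initial value is $O(\sqrt T)$ by \eqref{eq:reset}, and at most $\sqrt{2T}$ indicators are nonzero. So $V_k=O(\sqrt T\log T)$, and \eqref{eq:N} proves (a).

If $\gamma>0$, the same sum would become negative in an infinite cycle. So every cycle ends, and every request that leaves its source queue is delivered. The source queues are FIFO and have length $o(t)$, so every request eventually leaves them.

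\subsection{Mean Backlog}

By \eqref{eq:conc}, $\E_k(W_k+9\kappa)^3\le\nu^3$, where $\nu\ge\kappa$ is an absolute constant times $\kappa^2$. Define
\[
\tau_b=\sqrt{2\nu^3/(\gamma b)}\ \text{ if }b<2\nu/\gamma,\qquad\tau_b=0\ \text{ otherwise}.
\]
In the first case use $(y-\tau)^+\le y^3/\tau^2$ for $y\ge0$, and in the second use $\nu\le\gamma b/2$. Either way,
\[
\E_k(W_k+9\kappa-\tau_{b_k})^+\le\gamma b_k/2 .
\]
Also $\sum_{b\ge1}\tau_b\le4\nu^2/\gamma$. Put $R=9\kappa F+4\nu^2/\gamma$ and
\begin{align*}
U_k&=V_k+9\kappa b_k+\textstyle\sum_{b\ge b_k}\tau_b,\\
\Delta_k&=w_k\cdot\eta_k-\gamma b_k+(W_k+9\kappa-\tau_{b_k})^+ .
\end{align*}
Since $\gamma\le\kappa$, we have $\Delta_k\ge-2\kappa b_k$.

If step $k$ is not final, \eqref{eq:second} gives $U_{k+1}\le U_k+\Delta_k$. If it is final, \eqref{eq:reset} gives $U_{k+1}\le4\kappa b_k+R$. This is at most $5R$ when $\kappa b_k<R$, and at most $5\kappa b_k\le U_k+\Delta_k$ otherwise. So $G_k=(U_k-5R)^+$ satisfies
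\[
G_0=0,\qquad G_{k+1}\le(G_k+\Delta_k)^+ .
\]

We have $\E_k\Delta_k\le-\gamma b_k/2$ and $\E_k\Delta_k^2\le3(\kappa^2b_k+\gamma^2b_k^2+\nu^2)$. Moreover, $\gamma b_k\le\kappa b_k\le(G_k+5R)/9$. Hence
\begin{align*}
\E_kG_{k+1}^2-G_k^2&\le-\tfrac23\gamma b_kG_k+\tfrac53\gamma b_kR+6\nu^2b_k\\
&\le-\tfrac23\gamma b_k(G_k-5R).
\end{align*}
Sum over the steps with $t_k<T$. There are at most $T$ of them, and all the variables involved are bounded. For $T\ge F$, this gives
\[
\E\sum_{t_k<T}b_kG_k\le5R\,\E\sum_{t_k<T}b_k\le15RT,
\]
because the last of these frames has length at most $F+T$. Step $k$ lasts at most $3b_k$ slots, during which $N(t)\le U_k\le G_k+5R$ by \eqref{eq:N}. So $\sum_{t<T}\E N(t)\le50RT$. For $T<F$, use $N(t)\le\kappa F$. This proves (b). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}(c)}\label{app:c}

We show that the prices settle exactly at $w^\star$, and that the growth of $b$ accounts for all losses until they do. The constants $\theta,\beta_1,\beta_2,\dots$ depend only on the quantities listed in the theorem. Write $Z_\star=Z_{w^\star}$.

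\subsection{Locking of the Prices}

The function $h(w)-w\cdot\lambda^\circ$ is nonnegative on $\mathcal S$ and vanishes only at $w^\star$. The set $\mathcal S$ is a finite union of polytopes on each of which this function is linear. So for some $\delta>0$,
\begin{equation}\label{eq:sharp}
h(w)-w\cdot\lambda^\circ\ge4\delta\|w-w^\star\|\qquad(w\in\mathcal S).
\end{equation}
Indeed, this holds at the finitely many vertices, and it extends to the polytopes by convexity of the norm. Decrease $\delta$ so that $\delta<1-w_c^\star$ whenever $w^\star_c<1$. Assume $\|\lambda-\lambda^\circ\|\le\delta$.

Define the {\em excess} of an interval by
\[
\chi(I)=\big(\|a(I)-|I|\lambda\|-\delta|I|\big)^+ .
\]
The difference $Z_w(I)-Z_\star(I)$ equals
\[
(w-w^\star)\cdot(a(I)-|I|\lambda^\circ)-|I|\,(h(w)-w\cdot\lambda^\circ).
\]
So for $w\in\mathcal S$, \eqref{eq:sharp} gives
\begin{equation}\label{eq:compare}
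Z_w(I)\le Z_\star(I)+\|w-w^\star\|\,\big(\chi(I)-2\delta|I|\big).
\end{equation}

\begin{lemma}\label{lem:lock}
Suppose that step $k$ is not final, its frame has zero excess, $b_k>\sqrt K/\delta$, and $\|w_k-w^\star\|\le\delta$. Then $w_{k+1}=w^\star$.
\end{lemma}
\begin{IEEEproof}
Put $v=w_{k+1}-w^\star$. By Lemma~\ref{lem:drift}, \eqref{eq:compare} and convexity of $\|\cdot\|^2$,
\[
0\le\Psi_k(w_{k+1})-\Psi_k(w^\star)\le v\cdot(X_k-b_kw^\star)-2\delta b_k\|v\| .
\]
Write $X_k=\bar b_kw_k+z$, where $z\ge0$ is supported on the coordinates at which $w_k$ equals $1$. By the choice of $\delta$, $w^\star$ also equals $1$ there, so $v\cdot z\le0$. Finally, $\|\bar b_kw_k-b_kw^\star\|\le\delta b_k+\sqrt K$. Therefore $0\le\|v\|(\sqrt K-\delta b_k)$, and $v=0$.
\end{IEEEproof}

\subsection{Excess Along a Cycle}

By \eqref{eq:conc}, $\Prob\{\chi(I)>y\}\le\beta_1e^{-(|I|+y)/\beta_1}$ for all $y\ge0$. So there is $\theta>0$ with $\E e^{\theta\chi(I)}\le2$ for every interval $I$.

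Group consecutive non-final steps of a cycle into maximal {\em runs} that output the same price vector. A run of $j$ steps increases $b$ by $\ell(j)=1+\lfloor\log_2j\rfloor\le j$. Suppose that a cycle starts at slot $u$ and that its first runs have $j_1,\dots,j_q$ steps. These numbers determine all the frame lengths, and hence the disjoint intervals $I_1,\dots,I_q$ that the runs cover. For each deterministic $u$, define
\[
Y_u=\sup_{q\ge0,\ j_1,\dots,j_q\ge1}\ \sum_{i=1}^q\big(\theta\chi(I_i)-3\ell(j_i)\big).
\]
Disjoint intervals are independent, and $\sum_{j\ge1}2\cdot8^{-\ell(j)}=1/3$. Bounding the supremum of the exponentials by their sum gives
\[
\E e^{Y_u}\le\sum\nolimits_{q\ge0}3^{-q}=3/2 .
\]

Now fix $t$. For an integer $y\ge1$ and $0\le u\le t$, put
\[
n_u=\beta_2\big(y+\log(t-u+2)\big).
\]
Let $Y$ be the least $y$ for which the following hold for all $u\le t$:
\begin{itemize}
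\item $Y_u\le n_u$;
\item every interval in $[u,t)$ of length at least $n_u$ has zero excess.
\end{itemize}
For a given $y$, a union bound over $m=t-u$ shows that these fail with probability at most
\[
\sum_{m\ge0}\Big(\tfrac32e^{-n_{t-m}}+m^2\beta_1e^{-n_{t-m}/\beta_1}\Big).
\]
For large $\beta_2$, this is at most $e^{-y}$, so $\E Y\le2$. From now on, $n_u$ is evaluated at $y=Y$.

Put $\beta_3=9\kappa+3\sqrt K/\theta$. We take $\beta_2$ larger than $3$, $\sqrt K/\delta$ and $\beta_3/(2\delta^2)$. Then $n_u$ also exceeds these numbers, and $\ell(j)\le n_u$ for $j\le t-u$.

\begin{lemma}\label{lem:cycle}
Let a cycle start at slot $u$, and let $V^{(u)}$ be the value of $V$ at its first step. Every step $k$ of this cycle with $t_k\le t$ satisfies
\[
V_k+9\kappa b_k\le V^{(u)}+Z_\star[u,t_k)+\beta_4n_u .
\]
\end{lemma}
\begin{IEEEproof}
The steps of the cycle before $k$ form runs $1,\dots,q$, the last possibly cut short. Let their prices be $v_1,\dots,v_q\in\mathcal S$. Summing \eqref{eq:drift} gives $V_k\le V^{(u)}+\sum_iZ_{v_i}(I_i)$. Also,
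\[
b_k=F+\sum_i\ell(j_i),\qquad\theta\sum_i\chi(I_i)\le n_u+3\sum_i\ell(j_i).
\]
With \eqref{eq:compare} and $\|v_i-w^\star\|\le\sqrt K$, we obtain
\begin{align*}
V_k+9\kappa b_k\le{}&V^{(u)}+Z_\star[u,t_k)+9\kappa F+\sqrt K\,n_u/\theta\\
&+\sum_i\big(\beta_3\ell(j_i)-2\delta|I_i|\,\|v_i-w^\star\|\big).
\end{align*}
It remains to bound the last sum. Call a run {\em early} if its first frame is shorter than $n_u$, and {\em late} otherwise.

The early runs come first. Over all but the last of them, the values $\ell(j_i)$ add up to less than $n_u$. The last has $\ell(j_i)\le n_u$. So early runs contribute at most $2\beta_3n_u$.

A late run with $\|v_i-w^\star\|>\delta$ contributes at most $\beta_3j_i-2\delta^2n_uj_i\le0$.

Consider a late run with $\|v_i-w^\star\|\le\delta$. All subsequent frames before $t_k$ have zero excess. If $i\le q-2$, then Lemma~\ref{lem:lock} gives $v_{i+1}=w^\star$, and applying it again gives $v_{i+2}=w^\star$. This is impossible, since adjacent runs have different prices. So there are at most two such runs, and they contribute at most $2\beta_3n_u$.
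\end{IEEEproof}

\subsection{Joining the Cycles}

For a cycle that starts at slot $u\le t$, put
\[
\Pi(u)=V^{(u)}+\beta_4n_u+Z_\star[u,t).
\]
Each slot contributes at least $-\kappa$ to $Z_\star$, and step $k$ lasts at most $3b_k$ slots. So if $t$ lies in step $k$ of the cycle that starts at $u$, then \eqref{eq:N} and Lemma~\ref{lem:cycle} give
\[
N(t)\le V_k+9\kappa b_k+Z_\star[t_k,t)\le\Pi(u).
\]

Next, take any cycle start $u$ with $0<u\le t$. Let the previous cycle start at $u^-$ and have final step $k$. By \eqref{eq:reset}, $V^{(u)}\le4\kappa b_k$. If $\kappa b_k\ge\beta_4n_u$, then
\[
V^{(u)}+\beta_4n_u\le5\kappa b_k\le V_k+9\kappa b_k+Z_\star[t_k,u),
\]
and Lemma~\ref{lem:cycle} gives $\Pi(u)\le\Pi(u^-)$. Otherwise $\Pi(u)\le Z_\star[u,t)+5\beta_4n_u$. This last bound also holds for $u=0$. Going back through the cycles until it applies, we conclude that
\begin{equation}\label{eq:path}
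N(t)\le\beta_5Y+\max_{0\le m\le t}\big\{Z_\star[t-m,t)+\beta_5\log(m+2)\big\}.
\end{equation}
In particular, $\E[N(t)-L_{w^\star}(t)]\le\beta_5(2+\log(t+2))$.

Now let $\gamma>0$ and $m_0=\beta_6(1+1/\gamma)^3$, with $\beta_6\ge1$ large. For $m>m_0$, we have $\beta_5\log(m+2)\le\gamma m/2$ and $\gamma^2m\ge m^{1/3}$. The variable $Z_\star[t-m,t)$ has mean at most $-\gamma m$. By Hoeffding's inequality, the $m$th term in \eqref{eq:path} is positive with probability at most $\exp(-m^{1/3}/(2\kappa^2))$, and it never exceeds $2\kappa m$. Since $L_{w^\star}(t)\ge0$,
\begin{align*}
\E[N(t)-L_{w^\star}(t)]\le{}&2\beta_5+\beta_5\log(m_0+2)\\
&+\sum\nolimits_{m\ge1}2\kappa m\,e^{-m^{1/3}/(2\kappa^2)} .
\end{align*}
This is $O(\log(2+1/\gamma))$. Theorem~\ref{thm:converse} completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $N_1$ and $N_2$ be the backlogs of the two clients under the given policy. We show that client-1 backlog counts toward regret, and that a causal policy must keep some of it.

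\subsection{A Schedule in Hindsight}

Fix $t$ and ignore the links for now. Let $q$ give priority to client 2, and let $o(u)\in\{0,1\}$ indicate that it serves a client-2 request in slot $u$. The two queues evolve as
\begin{align*}
x(u+1)&=[x(u)+a_1(u)-3+2o(u)]^+,\\
y(u+1)&=y(u)+a_2(u)-o(u).
\end{align*}
Let $u_1\le t$ be the last time with $x=0$, and let $u_0\le u_1$ be the last time up to $u_1$ with $y=0$. Then
\begin{align*}
x(t)+2y(t)={}&a_1[u_1,t)+2a_2[u_0,t)\\
&-2(u_1-u_0)-3(t-u_1).
\end{align*}
Under any policy, the requests counted on the right can use only $q$ before $u_1$. So $N_1(t)+2N_2(t)\ge x(t)+2y(t)$.

Modify the schedule from some slot $v\le t$ on, so that $q$ serves two client-1 requests in place of each client-2 request. The client-1 queue becomes
\[
x_v(u)=x(u)-2\sum\nolimits_{v\le i<u}o(i).
\]
The modification is valid if $x_v\ge0$ on $[v,t]$, which holds for $v=t$. Take the least valid $v$. Then $x_v(u)\le1$ for some $u\in[v,t]$, either because $v=0$ or because $v-1$ is not valid. After the last such $u$, we have $x\ge x_v>0$, so three client-1 requests are served in every slot. Thus
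\[
x_v(t)\le1+R(t),\quad R(t)\triangleq\max_{u\le t}\{a_1[u,t)-3(t-u)\}.
\]
Since $\lambda_1\le2$ and $a_1\le4$, $\E R(t)$ is bounded by an absolute constant.

The modified schedule has backlog $\frac12(x(t)+2y(t))+\frac12x_v(t)$ at slot $t$. The actual network can follow it with a lag of two slots, which adds at most $6$ requests. Therefore
\begin{equation}\label{eq:gap}
N(t)-\opt(t)\ge\tfrac12\big(N_1(t)-R(t)\big)-7 .
\end{equation}

\subsection{The Cost of Causality}

We may assume that the time-average regret is finite. By Theorem~\ref{thm:main}(b), the time average of $\E\opt(t)$ is finite, and hence so is that of $\E N(t)$. So $\E N(T)$ is bounded along some sequence $T\to\infty$.

Let $J(T)$ be the capacity of $p$ left unused before slot $T$. Processing work arrives at rate $3-3\varepsilon$, so
\[
\E J(T)\le3\varepsilon T+2\E N(T).
\]
Choose positive integers $n,z$ and a number $p_0>0$ with $\Prob\{a_1[0,n)\le n-2z\}\ge p_0$. In $[t,t+n)$, node $p$ leaves at least $n-N_1(t)-a_1[t,t+n)$ units unused. By causality, $N_1(t)$ is independent of $a_1[t,t+n)$. So the expected unused capacity in this window is at least $zp_0\Prob\{N_1(t)\le z\}$. Each slot lies in at most $n$ windows. Along the chosen sequence, therefore,
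\[
\limsup_T\frac1T\sum_{t<T}\Prob\{N_1(t)\le z\}\le\frac{3\varepsilon n}{zp_0}.
\]
If the right side is at most $1/2$, then \eqref{eq:gap} shows that the time-average regret is at least $z/4-O(1)$.

In the facet case, take $z=\lfloor\log_4(1/(12\varepsilon))\rfloor$, $n=2z$ and $p_0=4^{-z}$. This is allowed because $\Prob\{a_1=0\}\ge1/2$.

In the vertex case, take $z=\lfloor1/(300\varepsilon)\rfloor$, $n=z^2$ and $p_0=1/50$. Here $a_1[0,n)$ is stochastically at most twice a Binomial$(n,\frac12)$ variable. The probability that the latter is at most $n-2\sqrt n$ tends to the standard normal probability of $(-\infty,-2]$, which exceeds $1/50$. So this choice is allowed for small $\varepsilon$. \hfill$\blacksquare$

\end{document}
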